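# Testing the number of spikes in a high-dimensional two-sample model with an arbitrary common noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a sample of pure noise, and a second sample in which a fixed number of factors with bounded fourth moments is added to independent noise with the same unknown law. The dimension is proportional to the sample sizes and smaller than the size of the noise sample. For Gaussian noise, a spike separates from the spectrum of the Fisher matrix when its strength exceeds a known threshold $\theta_c$. We construct a one-sided test for the number of spikes whose level is guaranteed for every noise law. If the whitened signal directions are uniformly random, the test detects every spike above $\theta_c$, uniformly over all noise laws with a finite nonsingular covariance. The noise need not have independent coordinates, a density or higher moments. For arbitrary directions the same holds above $\theta_c/(1-\gamma)$, where $\gamma$ is the ratio of the dimension to the total sample size. Among linearly invariant tests, $\theta_c$ cannot be lowered, and for some dimension ratios it cannot be attained for all directions and noise laws. Under fourth-moment and small-ball bounds on one-dimensional marginals, a polynomial-time estimator reaches the same two thresholds. We also give an application to change point detection. The power results are asymptotic, and the constants are not practical.

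## 1. Introduction

In the spiked model of Johnstone [12], a few population eigenvalues stand apart from the rest. Their number is the number of signals, factors or principal components in the data. In one-sample problems it has been estimated by information criteria [2] and by comparing sample eigenvalues with a threshold [14]. Thresholding works down to the phase transition of [3], below which a spike is absorbed by the bulk.

When the noise covariance is unknown, one uses a second sample that contains only noise:
$$
x_i=Af_i+e_i\quad(1\le i\le n_1),\qquad y_j=e_{n_1+j}\quad(1\le j\le n_2).\tag{1.1}
$$
Here $A$ is a $p\times M$ matrix of rank $M$. If the noise has covariance $\Sigma$, the two populations have covariances $\Sigma_1=\Sigma+AA^\top$ and $\Sigma_2=\Sigma$. The matrix $\Sigma_1\Sigma_2^{-1}$ then has $M$ spikes $1+\theta_1\ge\dots\ge1+\theta_M$. Let $p/n_1\to c_1$ and $p/n_2\to c_2<1$, and let $S_1,S_2$ be the sample covariance matrices. For Gaussian data, the $j$th eigenvalue of the Fisher matrix $S_1S_2^{-1}$ leaves the bulk exactly when
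$$
\theta_j>\theta_c:=\frac{c_2+\sqrt{c_1+c_2-c_1c_2}}{1-c_2};\tag{1.2}
$$
see [17, 19]. Johnstone and Onatski [13] showed that a single weaker spike cannot be detected consistently from these eigenvalues. Spikes over a general bulk were studied in [11]. Wang and Jiang [20] proposed a test for their number, based on partial linear spectral statistics, with the aim of removing the Gaussian assumption.

The non-Gaussian results in [11, 19, 20] still require each observation to be a linear transform of independent coordinates. Work on sample covariance matrices replaces this by elliptical structure [7] or by concentration of quadratic forms [6]. For noise matrices with independent entries, Gaussian noise is known to be the hardest [18], one can adapt to an unknown entry law [15], and two moments suffice to reach the Gaussian threshold [9]. Without some such structure the Fisher matrix can have a number of false spikes proportional to $p$ (Example 2). We know of no earlier result that determines whether $\theta_c$ remains attainable in that case.

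In this paper the noise vectors are i.i.d. from an arbitrary unknown law on $\mathbb R^p$. Firstly, we construct a lower confidence bound $\widehat M$ for $M$ that is valid for every such law. Secondly, we show that $\widehat M$ counts all spikes above $\theta_c$ when the factors have bounded fourth moments, the noise has a finite nonsingular covariance, and the whitened signal directions are uniformly random. For invariant tests and random directions, Gaussian noise is therefore least favourable among all these laws. Finally, we show that arbitrary directions cost at most a factor $1/(1-\gamma)$, and that some loss is unavoidable for invariant tests at certain dimension ratios. We treat the low-rank additive model (1.1), not the general bulk of [20].

The method starts from the hat matrix of the pooled data and clips its entries at a random level. It then sums over self-avoiding walks weighted by the sample labels. Such walks, organized by colour coding [1], were used for spiked matrices in [9, 10], where independence of the matrix entries controls the variance. Our variance bound, Lemma B.1, holds for every deterministic hat matrix. The walks yield subspaces of dimension $o(p)$, which are then checked on reserved observations, in the spirit of [5].

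Section 2 presents the test and its optimality. Section 3 gives a polynomial-time version, Section 4 treats change point detection, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. Testing the number of spikes under an arbitrary noise distribution

### 2.1. Model formulation

We consider (1.1) with real data. The matrix $A$ and all distributions may depend on $n=n_1+n_2$.

**Assumption 1.** The $e_i$ are i.i.d. with an arbitrary law $\mu$ on $\mathbb R^p$. The $f_i\in\mathbb R^M$ are i.i.d. and independent of the noise, with mean zero, identity covariance and $\mathbb E\|f_i\|^4\le\kappa$. The numbers $M$ and $\kappa$ are fixed.

**Assumption 2.** As $n\to\infty$, $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$.

Put $\rho_n=n_1/n$, $\rho=\lim\rho_n$ and $\gamma=\lim p/n$, and define
$$
\lambda(\theta)=\frac{\theta}{1+\rho\theta}\sqrt{\frac{\rho(1-\rho)(1-\gamma)}{\gamma}},\qquad\theta>0.
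$$
Since $c_1=\gamma/\rho$ and $c_2=\gamma/(1-\rho)$,
$$
\lambda(\theta)>1\iff\theta^2>c_1+c_2(1+\theta)^2\iff\theta>\theta_c.\tag{2.1}
$$

As $\mu$ may have no moments, we first measure signal strength against the realized noise. Let $E$ be the $n\times p$ matrix with rows $e_i^\top$, and let $\|\cdot\|$ denote the operator norm. Let $\mathcal E_r(\theta)$ be the event that, after deleting at most $n^{1/3}$ rows of $E$, some $p\times r$ matrix $W$ satisfies
$$
W^\top AA^\top W=I_r,\qquad\|EW\|^2\le(n-p)/\theta.\tag{2.2}
$$
When $E^\top E$ is invertible, such a $W$ exists if and only if the $r$th largest eigenvalue of $(n-p)A^\top(E^\top E)^{-1}A$ is at least $\theta$.

### 2.2. Test on the number of spikes: the general case

Arbitrarily weak spikes can never be excluded, so we test
$$
\mathcal H_0:M\le M_0\quad\text{against}\quad\mathcal H_1:M>M_0.\tag{2.3}
$$
For a level $\alpha\in(0,1)$, set
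$$
k=3+\lfloor\sqrt{\log\log n}\rfloor,\qquad L=\lceil\sqrt{\log n}\rceil,\qquad m=\lfloor ne^{-\sqrt k}\rfloor,
$$
$$
n_0=\lfloor\min(n_1,n_2)/k\rfloor,\qquad n'=\lfloor(1-2/k)n\rfloor,
$$
$$
\tau^2=\frac{128}{n_0}\Big\{(m+1)\log\frac{en}{m+1}+\sqrt n\log(n+1)+\log\frac{16}\alpha\Big\}.
$$
If the samples are too small for these integers to be defined and positive, set $\widehat M=0$.

**Algorithm 1.**

1. Reserve the last $n_0$ observations of each sample.

2. Independently draw labels $b_1,\dots,b_{n'}\sim\mathrm{Bernoulli}(\rho_n)$, colours $\chi_1,\dots,\chi_{n'}$ uniform on $\{1,\dots,k^2\}$, and a level $\delta$ uniform on $\{2^{-1},\dots,2^{-L}\}$. Put $d_i=(b_i-\rho_n)/\sqrt{\rho_n(1-\rho_n)}$. Let $z_i$ be the next unused, unreserved observation from the $x$-sample if $b_i=1$, and from the $y$-sample otherwise. If either supply runs out, return $\widehat M=0$.

3. For each $J\subset\{1,\dots,n'\}$ with $|J|\le\sqrt n$, let $Z$ have rows $z_i^\top$, $i\notin J$. Let $P$ be the orthogonal projection onto the column space of $Z$. Define
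$$
K_{ij}=\operatorname{sign}(P_{ij})\min(|P_{ij}|,\delta)\,1_{i\ne j},\quad a_i=\{P_{ii}(1-P_{ii})+1/k\}^{-1/2},\quad D_\omega=\operatorname{diag}(a_id_i1_{\chi_i=\omega}).\tag{2.4}
$$
Form the symmetric matrix
$$
B=\sum_{w_1,\dots,w_k\text{ distinct colours}}D_{w_k}KD_{w_{k-1}}\cdots KD_{w_1}.\tag{2.5}
$$
Let $\mathcal Y$ be spanned by the eigenvectors of $PBP$ whose eigenvalues exceed $\|B\|_F/\sqrt m$ in modulus. Put $\mathcal V_J=Z^+\mathcal Y$, where $Z^+$ is the pseudoinverse. Then $\dim\mathcal V_J\le m$.

4. For $v\in\mathbb R^p$, let $\widehat{\mathrm{KS}}(v)$ be the Kolmogorov distance between the empirical laws of $v^\top x_i$ and $v^\top y_j$ in the reserved samples. Return the largest dimension $\widehat M$ of a subspace of some $\mathcal V_J$ on which $\widehat{\mathrm{KS}}(v)>\tau$ for all $v\ne0$.

We reject $\mathcal H_0$ when $\widehat M>M_0$. The procedure uses no knowledge of $\mu$, $A$, $M$ or $\kappa$.

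**Theorem 2.1.** *Let the two samples be independent and each i.i.d. Suppose that $v^\top x_1$ and $v^\top y_1$ have the same law for every $v$ in a subspace of codimension $M$. Then $\mathbb P(\widehat M>M)\le\alpha$ for all $p,n_1,n_2$.*

In model (1.1) that subspace is $\ker A^\top$. The main result concerns power.

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold and $\alpha\ge e^{-m}$. For fixed $\theta>\theta_c$ and $1\le r\le M$,*
$$
\mathbb P\big(\mathcal E_r(\theta)\cap\{\widehat M<r\}\big)\to0,
$$
*uniformly in $\mu$, $A$ and the law of the factors.*

The proof shows that each step of the walk in (2.5) multiplies the signal by at least $\lambda(\theta)-o(1)$. The noise has root mean square $O(\sqrt k)$ after all $k$ steps, whatever $\mu$ is.

**Remark 1.** Algorithm 1 establishes what is statistically attainable. Its searches are not polynomial, and $k$ grows so slowly that $\tau>1$ at realistic sample sizes. For this reason we report no simulations.

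### 2.3. The case of a finite noise covariance

Suppose that $\mu$ has mean zero and a positive definite covariance $\Sigma$. Then $\theta_1\ge\dots\ge\theta_M>0$ are the eigenvalues of $A^\top\Sigma^{-1}A$. They may coincide or diverge.

**Theorem 2.3.** *Suppose that Assumptions 1 and 2 hold, $\alpha\ge e^{-m}$, and one of the following conditions is satisfied.*

*(a) $A=\Sigma^{1/2}O\operatorname{diag}(\sqrt{\theta_1},\dots,\sqrt{\theta_M})$ and $\liminf\theta_r>\theta_c$. Here $O$ is uniform on the $p\times M$ matrices with orthonormal columns, independently of everything else.*

*(b) $A$ is deterministic and $\liminf\theta_r>\theta_c/(1-\gamma)$.*

*Then $\mathbb P(\mathcal E_r(\theta))\to1$ for some $\theta>\theta_c$, and $\mathbb P(\widehat M\ge r)\to1$, uniformly over all such $\mu$. In particular, if $r=M$ and $\alpha=1/n$, then $\mathbb P(\widehat M=M)\to1$.*

**Example 1.** Let $e=\xi\Sigma^{1/2}g$, where $g$ is standard Gaussian and $\xi>0$ is an independent unbounded variable with a fixed law and $\mathbb E\xi^2=1$. Multivariate $t$ noise is of this form. Even for $M=0$ the largest Fisher eigenvalue diverges, since it is at least $\max_ix_i^\top S_2^{-1}x_i/n_1$. By rotation invariance, $\mathbb P(\mathcal E_r(\theta))$ depends on $A$ only through the $\theta_j$. Hence $\widehat M$ attains $\theta_c$ in every direction.

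**Example 2.** Let $e=\sqrt{(1-\epsilon)p}\,u+\sqrt\epsilon\,g$, where $u$ is an independent, uniformly chosen signed coordinate vector, and let $M=0$. A positive fraction of the coordinates is chosen in the first sample but not in the second. On their span, $S_2$ is $O(\epsilon)$, while $S_1$ is bounded below for small $\epsilon$. A positive fraction of the Fisher eigenvalues is therefore at least of order $1/\epsilon$. Theorems 2.1 and 2.3 apply unchanged.

### 2.4. Sharpness of the threshold

Call a possibly randomized test *invariant* if, for data in general position, its rejection probability is unchanged when all observations are multiplied by one invertible matrix. Equivalently, it depends only on the column space $\mathcal U\subset\mathbb R^n$ of the pooled data matrix. Every test based on Fisher eigenvalues is invariant, and so is ours for large $n$.

**Theorem 2.4.** *Suppose that Assumptions 1 and 2 hold with Gaussian factors.*

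*(a) Let $\mu=\mathcal N(0,\Sigma)$, let $A_0$ have $M_0$ linearly independent columns, and let $a$ satisfy $A_0^\top\Sigma^{-1}a=0$ and $a^\top\Sigma^{-1}a=\theta$, with $\theta<\theta_c$ fixed. Then the law of $\mathcal U$ under $A=(A_0,a)$ is contiguous to its law under $A=A_0$.*

*(b) Let $\gamma>(1+\sqrt\rho)/2$. There is a model with $M=1$, a fixed $\theta_1>\theta_c$, and noise that is a mixture of two centred Gaussians, in which the law of $\mathcal U$ is contiguous to its law in a model with $M=0$ and Gaussian scale-mixture noise.*

*In both cases, an invariant test whose level tends to zero has power tending to zero.*

For $M_0=0$ and $c_1<1$, part (a) is due to [13]. Part (b) applies, for instance, to $(c_1,c_2)=(8,0.8)$. It shows that the random direction in Theorem 2.3(a) cannot in general be dropped.

## 3. A polynomial-time estimator

The searches can be avoided under conditions on one-dimensional marginals alone.

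**Assumption 3.** The noise has mean zero and positive definite covariance $\Sigma$. Whenever $v^\top\Sigma v=1$, we have $\mathbb E(v^\top e)^4\le\kappa$ and $\mathbb P(|v^\top e|\le t)\le\kappa t$ for all $t\ge0$.

This covers multivariate $t$ noise with more than four degrees of freedom.

**Algorithm 2.**

1. Run Steps 1–3 of Algorithm 1 with $J=\emptyset$ only. Choose a basis matrix $V_0$ of $\mathcal V_\emptyset$ with $V_0^\top Z^\top ZV_0=nI$.

2. Put $j_*=\lceil\frac34\log_2n\rceil$. From each reserved sample take disjoint batches of sizes $\ell_j=\lfloor n_0/(2j^2)\rfloor$, $1\le j\le j_*$. Let $\widehat\Delta_j$ be the uncentred sample covariance of the $j$th $x$-batch minus that of the $j$th $y$-batch.

3. For $1\le j<j_*$, set $V_j=V_{j-1}O_j$. The columns of $O_j$ are orthonormal eigenvectors of $V_{j-1}^\top\widehat\Delta_jV_{j-1}$ for its $m_j=\lceil m2^{-j}\rceil$ eigenvalues of largest modulus, or for all of them if there are fewer.

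4. Return the number $\widetilde M$ of eigenvalues of $V_{j_*-1}^\top\widehat\Delta_{j_*}V_{j_*-1}$ that exceed $k^{-3}$.

The sum (2.5) has $n^{o(1)}$ terms. The cost is thus $n^{o(1)}$ matrix products and spectral decompositions of order at most $n$.

**Theorem 3.1.** *Under Assumptions 1–3, $\mathbb P(\widetilde M\le M)\to1$. If condition (a) or (b) of Theorem 2.3 also holds, then $\mathbb P(\widetilde M\ge r)\to1$.*

## 4. Application to change point detection

Fisher matrices were used to detect covariance changes in [4, 20]. Suppose that we observe $e_t$ for $t\le t_c$ and $Af_t+e_t$ for $t>t_c$, under Assumption 1. At time $t$, for each $s<t$, run Algorithm 1 at level $\alpha/t^3$. Use the first $s$ observations as the $y$-sample and the other $t-s$ as the $x$-sample. Let $\widehat t$ be the first time at which some run returns $\widehat M\ge1$.

**Corollary 4.1.** *Fix $\alpha$. For every $\mu$ and $t_c\le\infty$, the probability of an alarm before the change is at most $\alpha$. Suppose further that $p/t_c\to c_2\in(0,1)$, and that $\mu$ and $A$ have the form in Theorem 2.3(a), with $\theta_1=\theta$ fixed and $\theta^2>c_2(1+\theta)^2$. Then for every $\epsilon>0$,*
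$$
\mathbb P\Big(\widehat t-t_c\le\frac{(1+\epsilon)p}{\theta^2-c_2(1+\theta)^2}\Big)\to1\qquad\text{as }p\to\infty.
$$

The first claim follows from Theorem 2.1 and $\sum_t(t-1)/t^3<1$. For the second, take $s=t_c$, let $t-s$ be the integer part of the stated bound, and apply (2.1) and Theorem 2.3(a).

## 5. Conclusion

In the additive two-sample model with random signal directions, the Gaussian threshold of the spiked Fisher matrix is attainable for every noise law with a finite nonsingular covariance. It is sharp among invariant tests. For the worst noise law and direction, the invariant threshold lies between $\theta_c$ and $\theta_c/(1-\gamma)$, and it exceeds $\theta_c$ when $\gamma>(1+\sqrt\rho)/2$. We have not determined its exact value. A version with practical constants, and a polynomial-time method without Assumption 3, also remain open.

## Appendix A: Proof of Theorem 2.1

We use two standard facts [8, Chapters 12–13].

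- *Sauer's bound.* If $g$ ranges over a linear space of functions of dimension at most $d$, the sets $\{g\ge0\}$ cut at most $(en/d)^d$ subsets out of $n\ge d$ points.
- *The Vapnik–Chervonenkis inequality.* Suppose a class of sets cuts at most $s$ subsets out of any $n_0$ points. Then the empirical measure of $n_0$ i.i.d. points deviates from their law by more than $t$ on some set of the class with probability at most $8se^{-n_0t^2/32}$.

Let $\mathrm{KS}(v)$ be the Kolmogorov distance between the laws of $v^\top x_1$ and $v^\top y_1$. There are at most $(n+1)^{\sqrt n}$ spaces $\mathcal V_J$, and they are independent of the reserved samples. Apply the two facts to the half-spaces with normals in $\mathcal V_J$, with $d=m+1$ and $t=\tau/2$. A union bound over $J$ and the two samples gives
$$
\mathbb P\Big(\max_J\sup_{v\in\mathcal V_J}|\widehat{\mathrm{KS}}(v)-\mathrm{KS}(v)|>\tau\Big)\le\alpha.\tag{A.1}
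$$
Every subspace of dimension greater than $M$ contains some $v\ne0$ with $\mathrm{KS}(v)=0$. Hence $\widehat M\le M$ outside the event in (A.1). ∎

## Appendix B: Proof of Theorem 2.2

Below, $c$ and $C$ are positive constants depending only on $c_1,c_2,M,\kappa,\theta$, and "whp" means with probability tending to one. We write $\sigma_r$ for the $r$th largest singular value. All estimates are uniform in $\mu$, $A$ and the factor law. The tuning gives
$$
k^{Ck}=L^{o(1)},\qquad 2^{CkL}=n^{o(1)}.\tag{B.1}
$$

### B.1. Two lemmas

Let $P^0$ be a deterministic symmetric matrix with $0\preceq P^0\preceq I$. Define $K^0,a_i^0,D^0_\omega$ from $P^0$ by (2.4). A *word* is a sequence $w=(w_1,\dots,w_l)$ of distinct colours with $1\le l\le k$. Put
$$
N_w=D^0_{w_l}K^0\cdots K^0D^0_{w_1},\qquad B_l=\sum_{|w|=l}N_w.
$$

**Lemma B.1.** *We have $\|K^0\|\le1+2^L$. For deterministic unit vectors $u,u'$, with expectation over the labels, the colours and $\delta$:*

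*(i) $\sum_{|w|=l}\mathbb E\|N_wu\|^2\le k$;*

*(ii) $\mathbb E(u'^\top N_wu)^2\le k^2/L$ if $|w|\ge2$;*

*(iii) $\mathbb E\|B_lu\|^2\le k+k^{3k+3}L^{-1/2}$, which is at most $2k$ for large $n$.*

*Proof.* Drop the superscript $0$. We have $\sum_{j\ne i}P_{ij}^2\le P_{ii}(1-P_{ii})\le1/4$ and $1\le a_i^2\le k$. Hence the matrices
$$
V_{ij}=a_i^2K_{ij}^2\ \le\ \bar V_{ij}=a_i^2P_{ij}^21_{i\ne j}
$$
have row sums at most one. Every entry of every positive power of $V$ is at most $k\delta^2$.

Write $K=P^{\rm off}-S$, where $P^{\rm off}$ is $P$ with its diagonal removed, so that $\|P^{\rm off}\|\le1$. Put
$$
s_i=\delta\sum_j|S_{ij}|\le\sum_{j\ne i}\delta|P_{ij}|1_{\delta<|P_{ij}|}\le1.
$$
Then $\|S\|\le1/\delta$, which gives the norm bound. The dyadic numbers below $|P_{ij}|$ sum to at most $2|P_{ij}|$. Averaging over $\delta$ therefore gives
$$
\mathbb E(\delta^2+s_i)\le(1/3+1/2)/L\le1/L.\tag{B.2}
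$$
Cauchy–Schwarz in each row of $S$ gives $\delta^2\|S\xi\|^2\le\sum_is_i\xi_i^2$. Thus, for every vector $\xi$,
$$
\delta^2\|K\xi\|^2\le2\sum_i(\delta^2+s_i)\xi_i^2.\tag{B.3}
$$

Now condition on $\delta$ and the colours, and write $\mathbb E_d$ for expectation over the labels. Products of the $d_i$ over distinct index sets are orthonormal. So
$$
\mathbb E_d\|N_wu\|^2=\sum u_{i_1}^2V_{i_1i_2}\cdots V_{i_{l-1}i_l}a_{i_l}^2,
$$
where $i_h$ runs over the indices of colour $w_h$. Summing over $w$ proves (i). The same formula with the extra factor $u_{i_l}'^2$ gives $\mathbb E_d(u'^\top N_wu)^2\le k^2\delta^2$, which proves (ii).

For (iii), let $w\ne w'$ and $I_{w,w'}=\mathbb E_d\langle N_wu,N_{w'}u\rangle$. This vanishes unless the two words use the same colours and end in the same colour. In the remaining case let $t<l$ be the last position where they differ. Then $w'_h=w_{\pi(h)}$ for $h\le t$, where $\pi$ is a permutation of $\{1,\dots,t\}$ with $t_0:=\pi(t)<t$.

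Let $w''=(w_{t+1},\dots,w_l)$ be the common tail. By orthonormality, $\Theta=\mathbb E_dN_{w''}^\top N_{w''}$ is diagonal with entries in $[0,k]$. The tail is independent of both heads. With $\Xi=K\Theta K$, we obtain
$$
I_{w,w'}=\sum_{i_1,\dots,i_t}\Big(\Xi_{i_ti_{t_0}}u_{i_1}\prod_{h\le t}a_{i_h}\prod_{h<t}K_{i_hi_{h+1}}\Big)\Big(u_{i_{\pi(1)}}\prod_{h\le t}a_{i_h}\prod_{h<t}K_{i_{\pi(h)}i_{\pi(h+1)}}\Big),
$$
where again $i_h$ has colour $w_h$. The squares of the second bracket sum to at most $k$. Let $\nu$ be the row vector $(u_i^2)$. Cauchy–Schwarz gives
$$
I_{w,w'}^2\le k^2\sum_{j,i}(\nu V^{t_0-1})_j(V^{t-t_0})_{ji}\Xi_{ij}^2\le k^3\sum_j(\nu V^{t_0-1})_j\,\delta^2\sum_i\Xi_{ij}^2.
$$
Column $j$ of $\Xi$ is $K\xi$ with $\xi_i^2\le k^2K_{ij}^2\le k^2V_{ji}$. By (B.3),
$$
I_{w,w'}^2\le2k^5\sum_i(\nu\bar V^{t_0})_i(\delta^2+s_i).
$$
The weights $(\nu\bar V^{t_0})_i$ are deterministic and sum to at most one. So (B.2) gives $\mathbb E|I_{w,w'}|\le k^3L^{-1/2}$. There are at most $k^{3k}$ relevant pairs, and (iii) follows. ∎

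The second lemma uses the classical double-sampling argument with a large second sample.

**Lemma B.2.** *For $\eta\in(0,1/2)$ there is $c_0>0$ with the following property. Let $y_1,\dots,y_\ell$ be i.i.d. from any law $\mu$ on $\mathbb R^p$, with $p+1\le(1-2\eta)\ell$. With probability at least $1-2e^{-\ell}$, every slab $\{y:|v^\top y|\le t\}$ that contains at least $(1-\eta)\ell$ of the points has $\mu$-measure greater than $c_0$.*

*Proof.* Choose an integer $g$ with $g^\eta\ge8e^2$ and put $c_0=1/(2g)$. Draw $(g-1)\ell$ further points. If some slab violates the claim, then by Markov's inequality it contains at most $2\ell$ of all $g\ell$ points with conditional probability at least $1/2$.

The subset cut out by a slab is determined by the $2g\ell$ inequalities $t\pm v^\top y_i\ge0$, which are linear in $(v,t)$. By Sauer's bound there are at most $\{2eg\ell/(p+1)\}^{p+1}\le(2g)^{p+1}e^\ell$ such subsets. Under a random ordering, a given subset of size at most $2\ell$ contains at least $(1-\eta)\ell$ of the first $\ell$ points with probability at most $2^\ell(2/g)^{(1-\eta)\ell}$. By exchangeability the failure probability is at most $2(8eg^{-\eta})^\ell\le2e^{-\ell}$. ∎

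### B.2. Proof of the theorem

Whp the supply in Algorithm 1 does not run out; otherwise continue it with independent copies. After reindexing, $z_i=e_i+b_iAf_i$, where the noise vectors, labels and factors are independent i.i.d. sequences. Property (2.2) survives the deletion of rows. In Steps 1–5 we may therefore condition on these $n'$ noise vectors and assume that they satisfy (2.2) after at most $n^{1/3}$ deletions.

**Step 1: choice of $J$.** For a given $J$, write $Z=E+FA^\top$, where $E$ and $F$ now have rows $e_i^\top$ and $b_if_i^\top$, $i\notin J$. Let $Q$ project onto the orthogonal complement of $E(\ker A^\top)$, and put
$$
q=\operatorname{tr}Q,\qquad R=QEA(A^\top A)^{-1},\qquad\Gamma=R^\top R+\rho_nqI.
$$
Then $1-\gamma-o(1)\le q/n\le1$. Moreover, $R\xi$ is the shortest vector of the form $Ev$ with $A^\top v=\xi$.

Write $R_i^\top$ for row $i$ of $R$, and use the same notation for other matrices with $M$ columns. By the minimizing property, deleting row $i$ replaces $R^\top R$ by a matrix that is at most $R^\top R-R_iR_i^\top$. By the Sherman–Morrison formula, this raises $n\operatorname{tr}(R^\top R+nI)^{-1}\in[0,M]$ by at least
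$$
n\|(R^\top R+nI)^{-1}R_i\|^2.\tag{B.4}
$$
Start from the rows deleted for (2.2), and keep deleting a row as long as one has (B.4) greater than $n^{-1/4}$. This stops within $Mn^{1/4}$ steps. We fix the resulting $J$. It depends only on $A$ and the noise, and $|J|\le\sqrt n$ for large $n$.

After rotating the factors, assume that $\Gamma$ is diagonal with nondecreasing entries. Define
$$
\Lambda=n\Gamma^{-1},\qquad H=\sqrt nR\Gamma^{-1},\qquad G=QF/\sqrt n,\qquad U=G\Lambda+H.
$$
The matrices $\Lambda$ and $H$ are deterministic and bounded in norm. The stopping rule and (2.2) give
$$
\max_i\|H_i\|^2\le Cn^{-1/4},\qquad\Lambda_{jj}\ge\frac{n}{(n-p)/\theta+\rho_nq}\ge c\quad(j\le r).\tag{B.5}
$$

**Step 2: clipping preserves the signal.** Let $\Pi=\operatorname{diag}(b_i)$, and let a matrix $N$ and a vector $u$ be independent of the factors. Averaging over the factors only, Assumption 1 gives $\mathbb E_fGG^\top\preceq(M/n)I$ and, in $L^2$,
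$$
G^\top NG=n^{-1}\operatorname{tr}(\Pi QNQ)\,I+O(n^{-1/2}\|N\|),\qquad G^\top u=O(n^{-1/2}\|u\|).\tag{B.6}
$$
In particular $\|G\|+\|U\|\le C$ whp. Also $\mathbb E\|G_i\|^4\le Cn^{-2}$, so $g_*:=\max_i\|G_i\|=O_P(n^{-1/4})$.

Put $X=R+QF$. Then $QZ=XA^\top$, and the column space of $Z$ is the orthogonal sum of $E(\ker A^\top)$ and the column space of $X$. It contains the columns of $U=\sqrt nX\Gamma^{-1}$. Since $\operatorname{tr}(\Pi Q)=\rho_nq+O_P(\sqrt n)$ and $\|R\Gamma^{-1/2}\|\le1$, (B.6) gives
$$
\Gamma^{-1/2}X^\top X\Gamma^{-1/2}=I+O_P(n^{-1/2}).
$$
Hence $P=I-Q+X(X^\top X)^{-1}X^\top$ whp, and $\|P-P^0-\Delta\|_F=O_P(n^{-1/2})$, where
$$
P^0=I-Q+R\Gamma^{-1}R^\top,\qquad\Delta=UG^\top+GH^\top.
$$
The matrix $P^0$ is deterministic and $0\preceq P^0\preceq I$, so Lemma B.1 applies to it. Likewise, $\widehat U=\sqrt nX(X^\top X)^{-1}$ satisfies
$$
\widehat U=U+O_P(n^{-1/2}),\qquad\widehat U^\top Z=\sqrt nA^\top.\tag{B.7}
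$$

We have $|\Delta_{ij}|\le g_*(\|U_i\|+\|H_j\|)$, and whp this is below $\delta/2$ for all $i,j$. On that event, adding $\Delta$ to $P^0$ changes the clipped entry $(i,j)$ by exactly $\Delta_{ij}$, unless $i=j$ or $|P^0_{ij}|>\delta/2$. Each row and column has at most $1+\delta^{-2}$ such exceptions, and the error at each is at most $|\Delta_{ij}|$. Therefore
$$
\|K-K^0-\Delta\|_F=O_P(2^Ln^{-1/4}).
$$
Also $\max_i|a_i-a_i^0|=O_P(k^{3/2}n^{-1/4})$.

Let $\widetilde N_w$ be $N_w$ with $K^0$ replaced by $K^0+\Delta$, and put $\widetilde B=\sum_{|w|=k}\widetilde N_w$. Telescoping the products and using (B.1), whp $\|B-\widetilde B\|\le n^{-1/5}$ and $\|\widetilde B-B_k\|_F\le n^{1/5}$. Lemma B.1(iii) then gives
$$
\|B\|_F=O_P(\sqrt{kn}).\tag{B.8}
$$

**Step 3: the action of $B$ on the signal.** Define the diagonal matrix
$$
T=\zeta\Lambda,\qquad\zeta=\frac{\sqrt{\rho_n(1-\rho_n)}}n\sum_ia_i^0Q_{ii}^2\le\sqrt k.
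$$
We claim that whp, simultaneously for all words,
$$
\|N_wG\|+\|N_wH\|\le k^2,\qquad\|H^\top N_wU\|+\|G^\top N_wU-k^{-2}T1_{|w|=1}\|\le L^{-1/3}.\tag{B.9}
$$
The first bound follows from Lemma B.1(i), the bound on $\mathbb E_fGG^\top$, and Markov's inequality. For the second we consider three kinds of terms.

- The entries of $H^\top N_wH$ have second moments $O(k^2/L)$. This is Lemma B.1(ii) for $|w|\ge2$, and it follows from (B.5) for $|w|=1$.
- The entries of $G^\top N_wH$ and $H^\top N_wG$ have second moments at most $n^{-1+o(1)}$, by (B.6).
- For $G^\top N_wG$, (B.6) reduces the matter to $n^{-1}\operatorname{tr}(\Pi QN_wQ)$. Given $\delta$, its mean is $k^{-2}\zeta1_{|w|=1}$. Indeed, $\Pi$ is affine in the $d_i$, while $N_w$ is multilinear and homogeneous of degree $|w|$. Changing one pair $(b_i,\chi_i)$ alters at most three factors, each by rank one. So its variance given $\delta$ is at most $n^{-1+o(1)}$, by the Efron–Stein inequality.

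Chebyshev's inequality and a union bound over at most $k^{2k+1}$ words prove (B.9).

Fix a word of length $k$. Put $\Omega_0=U$ and $\Omega_t=\Delta\widetilde N_{(w_1,\dots,w_t)}U$. Expanding according to the leftmost occurrence of $\Delta$,
$$
\widetilde N_{(w_1,\dots,w_t)}U=\sum_{s=0}^{t-1}N_{(w_{s+1},\dots,w_t)}\Omega_s.
$$
Multiplying by $\Delta=UG^\top+GH^\top$ shows recursively that $\Omega_t=U\Phi_t+G\Psi_t$ for $M\times M$ matrices $\Phi_t,\Psi_t$, with $\Phi_0=I$ and $\Psi_0=0$. Let
$$
\epsilon_t=\max_{s\le t}\big\{\|\Phi_s-(k^{-2}T)^s\|+\|\Psi_s\|\big\}.
$$
By (B.9), $\epsilon_t\le Ck^3(\epsilon_{t-1}+L^{-1/3})$. Thus $\epsilon_k\le k^{Ck}L^{-1/3}$.

Each word of length $l$ is the tail of $\beta_lk^{2(k-l)}$ words of length $k$, where $\beta_l=\prod_{j=l}^{k-1}(1-j/k^2)\in[1/2,1]$. Summing over words, and using (B.9) again for the second identity, we get
$$
BU=\sum_{l=1}^k\beta_lB_lUT^{k-l}+o_P(1),\qquad U^\top BU=\beta_1\Lambda T^k+o_P(1).\tag{B.10}
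$$
Both errors are whp at most $k^{Ck}L^{-1/3}$, which tends to zero by (B.1).

**Step 4: the gain is at least the Gaussian gain.** Put $x=q/n$. Since $\operatorname{tr}(I-P^0)=q+O(1)$, two applications of Cauchy–Schwarz give
$$
\frac1n\sum_i\frac1{a_i^0}\le\Big\{\frac1n\sum_iP^0_{ii}(1-P^0_{ii})+\frac1k\Big\}^{1/2}\le\{x(1-x)+o(1)\}^{1/2}.
$$
A third application gives $q^2\le(\sum_ia_i^0Q_{ii}^2)(\sum_i1/a_i^0)$. Combine these with (B.5) and $x\ge1-\gamma-o(1)$. For $j\le r$,
$$
T_{jj}\ge(1-o(1))\frac{\theta\sqrt{\rho(1-\rho)}}{1+\rho\theta}\Big\{\frac{1-x}x+o(1)\Big\}^{-1/2}\ge\lambda(\theta)-o(1).
$$
By (2.1), these entries eventually exceed a constant $\lambda_0>1$.

**Step 5: the subspace retains the signal.** Let $U_+$ and $\widehat U_+$ consist of the first $r$ columns of $U$ and $\widehat U$. Let $T_+$ and $\Lambda_+$ be the leading $r\times r$ blocks. Put $Y=BU_+T_+^{-k}$. Lemma B.1(iii) and the bound on $\mathbb E_fGG^\top$ give $\mathbb E\|B_lU\|\le C\sqrt k$. By (B.10) and (B.7),
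$$
\|Y\|\le\sum_l\lambda_0^{-l}\|B_lU\|+o_P(1)=O_P(\sqrt k),\qquad\widehat U_+^\top Y=\beta_1\Lambda_++o_P(1).
$$
Let $Y'$ be the projection of the columns of $Y$ onto $\mathcal Y$. Since $PY=PBPU_+T_+^{-k}$, the definition of $\mathcal Y$ and (B.8) give, whp,
$$
\|PY-Y'\|\le C\lambda_0^{-k}\|B\|_F/\sqrt m=O_P(\sqrt k\,e^{\sqrt k/2}\lambda_0^{-k})=o_P(1).
$$
The matrix $\widehat W=\sqrt nZ^+Y'$ has its columns in $\mathcal V_J$. It satisfies $Z\widehat W=\sqrt nY'$, and $A^\top\widehat W=\widehat U^\top Y'$ by (B.7). Since $P\widehat U=\widehat U$, we conclude that whp
$$
\|Z\widehat W\|\le k\sqrt n,\qquad\sigma_r(A^\top\widehat W)\ge c.\tag{B.11}
$$

**Step 6: validation.** Remove the conditioning and put $\ell=\lfloor(p+n_2)/2\rfloor$. Whp $y_1,\dots,y_\ell$ all occur among the $z_i$. Since $c_2<1$, whp they also satisfy the conclusion of Lemma B.2 for a fixed $\eta>0$. Assume these events and (B.11).

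Take any $v$ in the $r$-dimensional column space of $\widehat W$, scaled so that $\|A^\top v\|=1$. Then $\|Zv\|\le Ck\sqrt n$. For a large constant $C'$, all but $\eta\ell/2+|J|$ of $y_1,\dots,y_\ell$ lie in the slab $|v^\top y|\le C'k$. Hence $\mu\{e:|v^\top e|\le C'k\}\ge c_0$.

Let $\varphi_1,\varphi_2,\dots$ be independent copies of $v^\top Af$, independent of $e\sim\mu$. They have variance one and bounded third absolute moments. By the Berry–Esseen theorem,
$$
\mathbb P(|v^\top e+\varphi_1+\dots+\varphi_j|\le C'k)\le Ck/\sqrt j,
$$
which is at most $c_0/2$ for some $j=O(k^2)$. Convolution does not increase the Kolmogorov distance. So the laws of $v^\top e$ and $v^\top e+\varphi_1+\dots+\varphi_j$ are within $j\,\mathrm{KS}(v)$ of each other. It follows that $2j\,\mathrm{KS}(v)\ge c_0/2$, and therefore $\mathrm{KS}(v)\ge c/k^2$.

Let $\tau'\ge\tau$ be the value of $\tau$ at level $e^{-m}$. Then $\tau'^2=O(k^{3/2}e^{-\sqrt k})$, so $\tau'=o(k^{-2})$. By (A.1), whp $\widehat{\mathrm{KS}}(v)\ge c/k^2-\tau'>\tau$ for all these $v$. Since $\widehat{\mathrm{KS}}$ is unchanged by positive scaling, $\widehat M\ge r$. ∎

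## Appendix C: Proof of Theorem 2.3

By Theorems 2.1 and 2.2, it suffices to prove the claim about $\mathcal E_r(\theta)$. This event is invariant under a linear change of coordinates, so assume $\Sigma=I$.

(a) We use a regularized form of Mourtada's leverage argument [16]. Fix $\epsilon>0$ and put $\mathsf G=(E^\top E+n\epsilon I)^{-1}$ and $t=\operatorname{tr}\mathsf G$. Let $\mathsf G_i$ be the same matrix computed without row $i$. Then $0\le\operatorname{tr}\mathsf G_i-t\le1/(n\epsilon)$, so $t-\mathbb Et=o_P(1)$ by the Efron–Stein inequality. Moreover,
$$
p-n\epsilon t=\sum_i\frac{e_i^\top\mathsf G_ie_i}{1+e_i^\top\mathsf G_ie_i},\qquad\mathbb E\,e_i^\top\mathsf G_ie_i=\mathbb Et+o(1).
$$
Jensen's inequality gives $\gamma\le\epsilon\mathbb Et+\mathbb Et/(1+\mathbb Et)+o(1)$. Thus $t\ge t_\epsilon-o_P(1)$, where $t_\epsilon>0$ solves $\epsilon t_\epsilon+t_\epsilon/(1+t_\epsilon)=\gamma$. As $\epsilon\downarrow0$, $t_\epsilon\to\gamma/(1-\gamma)$.

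Since $O$ is uniform and $\|n\mathsf G\|\le1/\epsilon$, we have $pO^\top\mathsf GO=tI+o_P(1)$. Fix $\theta$ strictly between $\theta_c$ and $\liminf\theta_r$, and take $\epsilon$ small. Then whp $\mathsf C=A^\top\mathsf GA$ has $r$ eigenvalues that are at least $\theta/(n-p)$. Let $\Psi$ hold corresponding orthonormal eigenvectors, and set $W=\mathsf GA\mathsf C^{-1}\Psi$. Then $A^\top W=\Psi$ and $W^\top E^\top EW\preceq\Psi^\top\mathsf C^{-1}\Psi$. This gives (2.2) with no deletion.

(b) Let $O_r$ hold the first $r$ left singular vectors of $A$, and put $u_i=O_r^\top e_i$. Delete the rows with $\|u_i\|^2>n^{3/4}$. Their expected number is at most $rn^{1/4}$, so whp there are at most $n^{1/3}$. The sum of $u_iu_i^\top$ over the remaining rows has mean at most $nI$ and entrywise variance at most $rn^{7/4}$. Hence $W=O_r\operatorname{diag}(\theta_j^{-1/2})_{j\le r}$ satisfies $\|EW\|^2\le(1+o_P(1))n/\theta_r$. This gives (2.2) for any $\theta$ strictly between $\theta_c$ and $(1-\gamma)\liminf\theta_r$. ∎

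## Appendix D: Proof of Theorem 2.4

We use a conditional second moment argument, as in [18].

**Lemma D.1.** *Split the $n$ coordinates into a fixed number of blocks of sizes $N_b$, with $N_b/n\to\pi_b>0$. Let $g_1$ have independent centred Gaussian coordinates, with fixed variance $t_b>0$ on block $b$. Let $g_2,\dots,g_p$ be independent standard Gaussian vectors, with $p/n\to\gamma\in(0,1)$. If*
$$
(1-\gamma)\sum_b\pi_bt_b^2<\Big(\sum_b\pi_bt_b\Big)^2,\tag{D.1}
$$
*then the law of $\operatorname{span}(g_1,\dots,g_p)$ is contiguous to the uniform law on $p$-dimensional subspaces.*

*Proof.* Let $u=g_1/\|g_1\|$, let $s_b$ be its squared norm on block $b$, and put $\hat\pi_b=N_b/n$. By (D.1), there is $\kappa_0<1$ such that whp
$$
(1-p/n)\sum_bs_b^2/\hat\pi_b\le\kappa_0.
$$
Condition on this event. Given the $s_b$, the normalized blocks of $u$ are still independent and uniform on their spheres.

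The likelihood ratio $\mathcal L$ at a subspace is the average, over the unit sphere of that subspace, of the density of $u$ relative to the uniform law. The inner product of two independent uniform unit vectors in $\mathbb R^d$ has density $C_d(1-z^2)^{(d-3)/2}$, where $C_d$ is increasing and $C_d\sim\sqrt{d/(2\pi)}$. Comparing $d=p$ with $d=n$ and using rotation invariance,
$$
\mathbb E_{\rm unif}\mathcal L^2=(C_p/C_n)\,\mathbb E(1-z^2)^{-(n-p)/2},
$$
where $z=\langle u,u'\rangle$ for an independent copy $u'$ of the conditioned vector.

Write $z=\sum_b\sqrt{s_bs_b'}\,z_b$, where the $z_b$ are the inner products of the normalized blocks. The weights sum to at most one. For every $j\ge1$, Jensen's inequality and Cauchy–Schwarz give
$$
z^{2j}\le\Big(\sum_b\sqrt{s_bs_b'}\,|z_b|^j\Big)^2\le\sum_b\frac{s_bs'_b}{\hat\pi_b}\sum_b\hat\pi_bz_b^{2j}\le\frac{\kappa_0}{1-p/n}\sum_b\hat\pi_bz_b^{2j}.
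$$
Divide by $j$, sum over $j$ and exponentiate. This yields
$$
\mathbb E_{\rm unif}\mathcal L^2\le\prod_b\mathbb E(1-z_b^2)^{-\kappa_0N_b/2}=\prod_b\frac{C_{N_b}}{C_{(1-\kappa_0)N_b}}=O(1).
$$
Contiguity follows, since the conditioning event has probability tending to one. ∎

(a) Choose coordinates in which $\Sigma=I$, the columns of $A_0$ span the first $M_0$ axes, and $a$ lies on the next axis. The first $M_0$ columns of the data matrix have the same law in both models and are independent of the other columns. Apply Lemma D.1 to those other columns, with variances $(1+\theta,1)$ and proportions $(\rho,1-\rho)$. Condition (D.1) is then exactly $\lambda(\theta)<1$.

(b) Give each observation an independent type $\iota\in\{0,1\}$, with $\mathbb P(\iota=0)=\epsilon$. Choose $v_0,v_1>0$ with $\mathbb Ev_\iota=1$, and put
$$
t_\iota=v_\iota+\rho\theta,\quad\beta^2=\rho(1-\rho)\theta^2,\quad v'_\iota=\frac{t_\iota^2+\beta^2}{t_\iota},\quad\psi(t)=\frac{t^2}{t^2+\beta^2}.
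$$
In the model with $M=1$, noise of type $\iota$ is $\mathcal N(0,\operatorname{diag}(v_\iota,v'_\iota,\dots,v'_\iota))$ and $A=(\sqrt\theta,0,\dots,0)^\top$. Thus $\theta_1=\theta$. In the model with $M=0$, noise of type $\iota$ is $\mathcal N(0,v'_\iota I)$.

Condition on the types, whose frequencies in each sample converge almost surely, and divide each row by $\sqrt{v'_\iota}$. We are in the setting of Lemma D.1 with four blocks. The block variances have mean and mean square both equal to $\mathbb E\psi(t_\iota)$. So (D.1) becomes
$$
\mathbb E\psi(t_\iota)>1-\gamma.\tag{D.2}
$$
Conditional contiguity implies unconditional contiguity, by passing to almost surely convergent subsequences of the conditional probabilities.

It remains to satisfy (D.2). First take $\theta=\theta_c$, $v_0=0$ and $v_1=1/(1-\epsilon)$. Put
$$
x=\frac{\rho\theta}\beta=\sqrt{\frac\rho{1-\rho}},\qquad y=\frac{1+\rho\theta}\beta=\sqrt{\frac{1-\gamma}\gamma}.
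$$
At $\epsilon=0$ the left side of (D.2) equals $1-\gamma$, and its derivative in $\epsilon$ is
$$
\frac{(x-y)^2(1-y^2-2xy)}{(1+x^2)(1+y^2)^2}.
$$
This is positive exactly when $2\gamma-1>\sqrt\rho$. So (D.2) holds for a small $\epsilon>0$. By continuity it still holds for some $v_0>0$ and $\theta>\theta_c$. ∎

## Appendix E: Proof of Theorem 3.1

Let $E'$ consist of $\ell\asymp n$ i.i.d. noise rows, with $p+1\le(1-2\eta)\ell$. The slab with normal $v$ and half-width $\|E'v\|/\sqrt{\eta\ell}$ contains at least $(1-\eta)\ell$ of these rows. Lemma B.2 and the small-ball bound give, with probability at least $1-2e^{-\ell}$,
$$
n\Sigma\preceq CE'^\top E'.\tag{E.1}
$$

We first show that Step 1 of Appendix B may end with $J=\emptyset$. No initial deletion is needed in case (a). None is needed in case (b) either, because the $u_i$ of Appendix C now have bounded fourth moments.

Let $E$ be the noise part of $Z$, and let $E_{(i)}$ be $E$ without row $i$. Let $W_{(i)}\xi$ minimize $\|E_{(i)}v\|$ subject to $A^\top v=\xi$. Put
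$$
\Gamma_{(i)}=W_{(i)}^\top E_{(i)}^\top E_{(i)}W_{(i)}+nI\preceq R^\top R+nI.
$$
The deleted-residual formula of least squares gives $R_i=Q_{ii}W_{(i)}^\top e_i$. So (B.4) is at most $\|\Gamma_{(i)}^{-1/2}W_{(i)}^\top e_i\|^2$. Each column $v$ of $W_{(i)}\Gamma_{(i)}^{-1/2}$ is independent of $e_i$ and has $\|E_{(i)}v\|\le1$. By (E.1), $v^\top\Sigma v\le C/n$ outside an exponentially small event. The fourth-moment bound then shows that (B.4) exceeds $n^{-1/4}$ with probability $O(n^{-3/2})$. Whp no row is deleted, and under (a) or (b) the bounds (B.11) hold with $J=\emptyset$.

Now write $A_j=V_j^\top A$. By (E.1) applied to the $y$-rows of $Z$, and by (B.7), whp $V_0^\top\Sigma V_0\preceq CI$ and $\|A_0\|\le C$. These two bounds need no condition on the spikes, and they pass to every $V_j$. Under (a) or (b), (B.11) also gives $\sigma_r(A_0)\ge c/k$. Condition on everything except the reserved samples, and assume these bounds.

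Write $V_{j-1}^\top\widehat\Delta_jV_{j-1}=A_{j-1}A_{j-1}^\top+\Xi_j$. Given the earlier batches, $\mathbb E(u^\top\Xi_ju')^2\le C/\ell_j$ for all unit vectors $u,u'$. Let $\Pi_j$ project onto the column space of $A_{j-1}$, which has dimension at most $M$. For $j<j_*$, Weyl's inequality gives
$$
\|A_{j-1}^\top A_{j-1}-A_j^\top A_j\|\le\|(I-O_jO_j^\top)A_{j-1}A_{j-1}^\top\|\le\frac{\|\Xi_j\|_F}{\sqrt{m_j+1-M}}+\|\Xi_j\Pi_j\|_F.
$$
Since $m_j\ge n^{1/4-o(1)}$, the right side has mean at most $C\sqrt{m_j/\ell_j}$. These means sum to $O(\sqrt{m/n_0})=o(k^{-3})$. Thus, under (a) or (b), $\sigma_r(A_{j_*-1})^2\ge c/k^2$ whp.

Finally, $\mathbb E\|\Xi_{j_*}\|_F\le n^{-1/4+o(1)}$, and $A_{j_*-1}$ has rank at most $M$. Weyl's inequality gives both assertions. ∎
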